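\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathcal{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\CVaR}{\operatorname{CVaR}_\alpha}
\newcommand{\PoA}{\operatorname{PoA}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\hh}{\tilde h}
\newcommand{\ff}{\tilde f}
\newcommand{\oprocend}{\hfill$\bullet$}
\newcommand{\longthmtitle}[1]{\mbox{}\textup{\textsl{(#1):}}}

\title{The price of anarchy of CVaR-based routing games}
\author{Claude}
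\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the inefficiency of nonatomic routing when agents minimize the conditional value-at-risk (CVaR) of their travel time and the uncertainty depends on the flow. Delays grow with degree at most $d$, and the social cost is the total CVaR of the agents. We first determine the exact worst-case price of anarchy over networks with arbitrarily many origin-destination pairs. It depends on the uncertainty only through a diversification ratio. For nonnegative delays and risk level $\alpha\le(d+1)^{-1/d}$ it equals $\alpha^{-d}$, even if the edges are independent. The Gaussian case gives the exact value for mean--standard deviation routing with flow-dependent deviations. Second, we fix any network with one origin-destination pair and determine, within a factor of $18$, its worst price of anarchy over all risk levels and independent nonnegative delays. The answer depends only on $d$ and on how often a path can cross a minimal cut. Finally, for nonnegative square-integrable delays, we show that projected stochastic approximation meets the first bound on time average, up to a factor that tends to one with the batch size. No monotonicity of the associated variational inequality is needed.
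\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{ravelers} care about the bad days of a route as well as its average day. If each of them minimizes the conditional value-at-risk (CVaR) of the travel time, then the resulting traffic solves a CVaR-based variational inequality (VI). Verbree and Cherukuri~\cite{VC} gave stochastic approximation (SA) schemes that approach the solution when this VI is strictly monotone. A network operator needs to know two more things: how good such an outcome is compared with coordinated routing, and what the schemes deliver when monotonicity is unavailable. Both questions are complicated by the fact that the CVaR of a path is not the sum of the CVaRs of its edges. We quantify the efficiency that this lack of additivity costs.

\subsubsection*{Literature review}
CVaR-based Wardrop equilibria, also called mean-excess equilibria~\cite{CZ}, are approximated from samples in~\cite{VC,C19,C22}. Those works do not bound their efficiency. For deterministic polynomial delays of degree $d$, the price of anarchy is $4/3$ when $d=1$ and of order $d/\log d$ for large $d$, and two parallel edges are the worst case~\cite{RT,R03}. Nikolova and Stier-Moses~\cite{NS14} proved that these bounds persist for mean--standard deviation costs if the deviations do not depend on the flow. They left the general flow-dependent case open. The price of risk aversion~\cite{NS15,LNS} is a different quantity, which compares the expected delays of two equilibria.

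The closest work is that of Cole, Dodis and Roughgarden~\cite{CDR}, who aggregate deterministic edge delays by an $\ell_q$ norm. They showed that the price of anarchy can then grow with the network, but that the classical bounds survive for one origin-destination pair and $q<\infty$. Our use of cuts descends from theirs, and our lower bound for a fixed network imitates their $\ell_\infty$ costs with rare events. The function $\Phi_d$ below appears in the tight bound $\Delta\Phi_d(\Delta)$ for $\Delta$-approximate equilibria of additive games~\cite{CKS}. Applying that bound directly to our problem loses a factor $\Delta^2$ and gives no lower bound.

We borrow several tools. The first upper bound and its extension to learning follow the smoothness method~\cite{CSS,R15}. Our network parameter is the serial-parallel width of Meir and Parkes~\cite{MP1}, who used it to bound externalities between populations with additive costs~\cite{MP2}. Splitting a delay into a truncated part, measured by its effective bandwidth, and an exceptional part comes from stochastic load balancing~\cite{KRT,IS}.

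\subsubsection*{Statement of Contributions}
We consider delays of degree at most $d$ and, as in~\cite{NS14}, take the sum of the agents' costs as the social cost. Our \emph{first contribution} is the exact worst-case price of anarchy when any number of origin-destination pairs is allowed. It equals an explicit function $\Phi_d(\Delta)$, where $\Delta$ is the factor by which the sum of the edge risks can exceed the risk of a path. Matching games with a unique equilibrium can be built from any nonnegative or independent Gaussian noise vector. For mean--standard deviation costs and paths with at most $K\ge4$ edges of nonzero delay, the value is $K^{d/2}$. This answers the question left in~\cite{NS14} for means and deviations of bounded degree.

Our \emph{second contribution} treats each network with one origin-destination pair and at least two paths separately. Its worst price of anarchy, over all risk levels and independent nonnegative delays, lies between $\Phi_d(W)$ and $18\Phi_d(W)$, where $W$ is its width. With independent delays, risk aversion therefore worsens the classical bound by at most a constant factor on series-parallel networks. On every network with $W\ge2$ the worst case is of order $W^d$. We show that independence and the single pair are both needed. For independent Gaussian delays and one pair, we obtain a bound that depends on $d$ alone.

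Our \emph{third contribution} is an efficiency guarantee for the projected algorithm of~\cite{VC} with a fixed batch size and nonnegative square-integrable delays. It bounds the time-averaged cost and does not require a monotone VI.

\section{Preliminaries}

\subsubsection{Notation}
We write $[x]^+:=\max\{x,0\}$ and $[n]:=\{1,\dots,n\}$. The Euclidean norm is $\norm{\cdot}$, and $\Pi_\HH$ is the projection onto a closed convex set $\HH$. Throughout, $d\ge1$ is a real number. A function $c:\real_{\ge0}\to\real_{\ge0}$ has \emph{degree at most $d$} if it is continuous, nondecreasing, and
\begin{equation*}
c(ux)\ge u^dc(x)\quad\text{for all }u\in[0,1],\ x\ge0.
\end{equation*}
Polynomials of degree at most $d$ with nonnegative coefficients qualify. Let $\beta_d:=d(d+1)^{-1-1/d}$ and, for $\Delta\ge1$, define
\begin{equation}\label{eq:Phi}
\Phi_d(\Delta):=\begin{cases}(1-\beta_d\Delta)^{-1},&\Delta^d\le d+1,\\ \Delta^d,&\Delta^d\ge d+1.\end{cases}
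\end{equation}
This function is continuous and increasing, and $\Phi_d(1)$ is the classical price of anarchy. For $\lambda\ge1$, set
\begin{equation*}
\mu(\lambda):=\max_{u\in[0,1]}u(1-\lambda u^d)=\beta_d\lambda^{-1/d}.
\end{equation*}
Substitution shows that $\lambda=\max\{1,\Delta^d/(d+1)\}$ satisfies
\begin{equation}\label{eq:lambda}
\Delta\mu(\lambda)<1,\qquad \frac{\lambda}{1-\Delta\mu(\lambda)}=\Phi_d(\Delta).
\end{equation}

\subsubsection{Conditional Value-at-Risk}
For an integrable random variable $Z$ and a level $\alpha\in(0,1]$,
\begin{equation}\label{eq:cvar}
\CVaR[Z]:=\inf_{\eta\in\real}\big\{\eta+\alpha^{-1}\Eb[Z-\eta]^+\big\}.
\end{equation}
We use the following standard facts~\cite[Chapter 6]{SDR}. CVaR is monotone, subadditive, positively homogeneous, and commutes with adding constants. It is the average of the upper $\alpha$-fraction of the quantiles of $Z$. For $\alpha<1$, a $(1-\alpha)$-quantile attains the infimum in~\eqref{eq:cvar}. Consequently, CVaR is continuous in $L^1$, and for $Z\ge0$,
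\begin{gather}
\Eb[Z]\le\CVaR[Z]\le\alpha^{-1}\Eb[Z],\label{eq:sandwich}\\
\CVaR[Z]=\int_0^\infty\min\{1,\alpha^{-1}\Pb(Z>t)\}\,dt.\label{eq:tail}
\end{gather}
A Gaussian variable with mean $m$ and standard deviation $\sigma$ has CVaR equal to $m+\kappa\sigma$. The constant $\kappa$ depends only on $\alpha$ and takes every positive value as $\alpha$ ranges over $(0,1)$.

\subsubsection{Paths, cuts and width}
Networks are finite directed graphs $\GG=(\VV,\EE)$, possibly with parallel edges, and paths are simple. Fix an origin and a destination. A \emph{cut} is a set of edges that meets every path between them. It is \emph{minimal} if no proper subset is a cut. The \emph{width}~\cite{MP1} is
\begin{equation*}
W:=\max_{p,\Gamma}|p\cap\Gamma|,
\end{equation*}
where $p$ ranges over these paths and $\Gamma$ over the minimal cuts. Series-parallel networks have $W=1$. This follows by induction: a minimal cut of a series composition lies in one of the two parts, and a minimal cut of a parallel composition consists of one minimal cut of each part. The Braess network has $W=2$.

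\section{Problem statement and motivating examples}

Consider a network with finitely many origin-destination (OD) pairs. Pair $i$ has demand $D_i>0$ and may use the nonempty set $\PP_i$ of all paths that join it. With $\PP:=\cup_i\PP_i$, the feasible flows are
\begin{equation*}
\HH:=\Big\{h\in\real^{\PP}_{\ge0}\;\Big|\;\textstyle\sum_{p\in\PP_i}h_p=D_i\text{ for all }i\Big\}.
\end{equation*}
A flow $h$ puts the load $f_e:=\sum_{p\ni e}h_p$ on edge $e$. We denote the loads of a second flow $\hh$ by $\ff_e$. At load $x$, edge $e$ has the random delay $C_e(x,\xi)$. The cost of a path and the social cost are
\begin{equation*}
F_p(h):=\CVaR\Big[\sum_{e\in p}C_e(f_e,\xi)\Big],\qquad J(h):=h^\top F(h).
\end{equation*}
A flow $h\in\HH$ is a \emph{CVaR-based Wardrop equilibrium} (CWE) if every pair uses only its cheapest paths. Equivalently, it solves the VI
\begin{equation}\label{eq:VI}
(\hh-h)^\top F(h)\ge0\quad\text{for all }\hh\in\HH.
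\end{equation}
Let $J^*:=\min_{h\in\HH}J(h)$. The \emph{price of anarchy} $\PoA$ is the smallest number, not less than one, such that $J(h)\le\PoA\cdot J^*$ for every CWE $h$. Our objective is to determine it for the two models below. Every game in this paper belongs to one of them. In both, $F$ is continuous, so a CWE exists~\cite[Corollary 2.2.5]{FP}.

\subsection{Nonnegative delays}
Here $C_e(\cdot,\xi)$ has degree at most $d$ for every $\xi$, and $C_e(x,\xi)$ is integrable for every $x$. Examples are random capacities, random free-flow times, and incidents. The edges may be dependent. We call the delays \emph{independent} if the random functions $C_e(\cdot,\xi)$, $e\in\EE$, are mutually independent.

\subsection{Gaussian delays}
Here $C_e(x,\xi)=m_e(x)+\sigma_e(x)\xi_e$, where the $\xi_e$ are independent standard normal variables and $m_e,\sigma_e$ have degree at most $d$. Then
\begin{equation}\label{eq:meanstd}
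F_p(h)=\sum_{e\in p}m_e(f_e)+\kappa\Big(\sum_{e\in p}\sigma_e(f_e)^2\Big)^{1/2}.
\end{equation}
This is the mean--standard deviation cost of~\cite{NS14} with flow-dependent deviations.

\section{Efficiency of CVaR-based routing}

We begin with a comparison between two flows that is used in all our upper bounds.

\begin{lemma}\longthmtitle{Comparison of two flows}\label{le:compare}
Given flows $h$ and $\hh$, let $X_e:=C_e(f_e,\xi)$ and $s_e:=\min\{1,\ff_e/f_e\}^d$, with $s_e:=1$ if $f_e=0$. Then the function
\begin{equation*}
R_p(z):=\CVaR\Big[\sum_{e\in p}z_eX_e\Big],\qquad z\in\real^{\EE}_{\ge0},
\end{equation*}
is nondecreasing, subadditive and positively homogeneous. Moreover, for all $p\in\PP$, $e\in\EE$ and $\lambda\ge1$,
\begin{equation}\label{eq:compare}
R_p(s)\le F_p(\hh),\qquad \ff_e[1-\lambda s_e]^+\le\mu(\lambda)f_e.
\end{equation}
\end{lemma}
\begin{proof}
Subadditivity and homogeneity are inherited from CVaR. Monotonicity follows from $X_e\ge0$ in the first model and from~\eqref{eq:meanstd} in the second. Every function $c$ of degree at most $d$ satisfies $c(\ff_e)\ge s_ec(f_e)$. Applying this to $C_e(\cdot,\xi)$, or to $m_e$ and $\sigma_e$, gives the first inequality in~\eqref{eq:compare}. The left-hand side of the second vanishes if $\ff_e\ge f_e$. Otherwise it equals $f_eu[1-\lambda u^d]^+$ with $u=\ff_e/f_e$.
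\end{proof}

\subsection{The exact worst case}

The \emph{diversification ratio} of a game is the smallest $\Delta\ge1$ such that, for all $p\in\PP$ and $h\in\HH$,
\begin{equation}\label{eq:Delta}
\sum_{e\in p}\CVaR[C_e(f_e,\xi)]\le\Delta F_p(h).
\end{equation}
It is finite, because each summand is at most $F_p(h)$. The next result shows that this ratio is the only feature of the uncertainty that matters in the worst case.

\begin{theorem}\longthmtitle{Diversification determines the price of anarchy}\label{th:exact}
The following hold:
\begin{enumerate}
\item[(i)] Every game with diversification ratio $\Delta$ has $\PoA\le\Phi_d(\Delta)$.
\item[(ii)] Let $Z=(Z_1,\dots,Z_K)$ be nonnegative and integrable, or have independent Gaussian components with nonnegative means. Assume $\CVaR[Z_j]>0$ for all $j$, and put
\begin{equation*}
\Delta_Z:=\frac{\sum_j\CVaR[Z_j]}{\CVaR[\sum_jZ_j]}.
\end{equation*}
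For every $n\ge1$ there is a game on an acyclic network that has a unique CWE and satisfies
\begin{equation*}
\PoA\ge\frac{n}{1+(n-1)/\Phi_d(\Delta_Z)}.
\end{equation*}
Each delay is a deterministic constant, or a positive multiple of $x^d$ times a component of one of several independent copies of $Z$. No component is used twice, and every path has at most $K$ edges of nonzero delay.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), take any $h,\hh\in\HH$ and $\lambda\ge1$. Since $1\le\lambda s_e+[1-\lambda s_e]^+$, Lemma~\ref{le:compare} gives
\begin{equation*}
F_p(h)\le\lambda F_p(\hh)+\sum_{e\in p}[1-\lambda s_e]^+\CVaR[X_e].
\end{equation*}
Multiply by $\hh_p$ and sum over $p$. Using~\eqref{eq:compare} and then~\eqref{eq:Delta},
\begin{align}
\hh^\top F(h)&\le\lambda J(\hh)+\mu(\lambda)\sum_ef_e\CVaR[X_e]\notag\\
&\le\lambda J(\hh)+\Delta\mu(\lambda)J(h).\label{eq:smooth}
\end{align}
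If $h$ is a CWE, the left-hand side is at least $J(h)$ by~\eqref{eq:VI}. The claim follows from~\eqref{eq:lambda}.

For (ii), write $\Delta:=\Delta_Z$. Scale $Z$ so that $\CVaR[\sum_jZ_j]=1$ and set $r_j:=\CVaR[Z_j]$, so that $\sum_jr_j=\Delta$. The OD pairs are the nodes of a complete $K$-ary tree with levels $0,\dots,n-1$. A pair $i$ at level $l$ has demand $D_i:=\Delta^{-l}$, its own copy $Z^i$ of $Z$, and a scale $a_i$. The root has scale one, and the $j$-th child of $i$ has scale $a_ir_j$. Thus
\begin{equation}\label{eq:level}
\sum_{i\text{ at level }l}D_ia_i=1\quad\text{for every }l.
\end{equation}
Give pair $i$ its own origin $o_i$, destination $t_i$, and vertices $v^i_0,\dots,v^i_K$. Its routes are as follows.
\begin{itemize}
\item The \emph{home path} visits $o_i,v^i_0,\dots,v^i_K,t_i$. The edge $(v^i_{j-1},v^i_j)$ has delay $a_iZ^i_j(x/D_i)^d$. The first and last edges have zero delay.
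\item The \emph{bypass} is an edge $(o_i,t_i)$ with constant delay $a_i$.
\item If $i$ is the $j$-th child of $k$, its \emph{shortcut} visits $o_i,v^k_{j-1},v^k_j,t_i$. The middle edge belongs to the home path of $k$, and the other two have zero delay.
\end{itemize}
No edge enters an origin, leaves a destination, or joins inner vertices of different home paths. Hence the network is acyclic and there are no other routes.

If all pairs use their home paths, every route of pair $i$ costs $a_i$. This flow is therefore a CWE, and its social cost is $n$ by~\eqref{eq:level}. For comparison, let $u:=\min\{\Delta^{-1},(d+1)^{-1/d}\}$. Send the root along its bypass. Let every other pair send the fraction $\Delta u$ of its demand along its shortcut and the rest along its bypass. Each used edge of the home path of $k$ then carries $uD_k$, so the shortcut of $i$ costs $a_iu^d$. By~\eqref{eq:level} and~\eqref{eq:Phi}, the social cost is
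\begin{equation*}
1+(n-1)(1-\Delta u+\Delta u^{d+1})=1+\frac{n-1}{\Phi_d(\Delta)}.
\end{equation*}

It remains to prove uniqueness. In an arbitrary CWE, let $\pi_i$ be the least path cost of pair $i$. We claim that $\pi_i\ge a_i$ forces $i$ to use only its home path, and argue by induction from the leaves. If $\pi_i\ge a_i$, the home path costs at least $a_i$. By monotonicity and homogeneity, one of its $K$ inner edges carries at least $D_i$. If part of pair $i$ travels elsewhere, then a child $i'$ must also use this edge, which is impossible when $i$ is a leaf. Otherwise, the shortcut of $i'$ is used and costs at least $a_{i'}$. Hence $\pi_{i'}\ge a_{i'}$, contradicting the induction hypothesis. This proves the claim.

Now proceed from the root. Suppose that $i$ is the root or that its parent uses only its home path. Then every route of $i$ other than the home path costs at least $a_i$. Using such a route would give $\pi_i\ge a_i$ and contradict the claim. Thus all pairs use only their home paths.
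\end{proof}

Computing the worst-case price of anarchy of a noise model is now a matter of computing its diversification ratio. In the next result, the \emph{length} of a path counts its edges whose delay is not identically zero.

\begin{corollary}\longthmtitle{Exact values}\label{co:values}
Fix $d$ and $\alpha\in(0,1)$. In each class below, the supremum of $\PoA$ over all networks and sets of OD pairs equals $\Phi_d(\Delta)$ for the stated $\Delta$.
\begin{enumerate}
\item[(i)] Nonnegative delays and paths of length at most $K$: $\Delta=\min\{K,1/\alpha\}$.
\item[(ii)] Nonnegative delays, whether or not they are required to be independent: $\Delta=1/\alpha$.
\item[(iii)] Delays $t_e+U_ec_e(x)$, where $t_e\ge0$, $c_e$ has degree at most $d$, and the $U_e$ are independent copies of a given $U\ge0$ with $0<\Eb[U]<\infty$: $\Delta=\CVaR[U]/\Eb[U]$.
\item[(iv)] Gaussian delays and paths of length at most $K$: $\Delta=\sqrt K$. If also $\kappa\sigma_e\le r\,m_e$ on every edge, for a given $r\ge0$, then
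\begin{equation*}
\Delta=\frac{1+r}{1+r/\sqrt K}.
\end{equation*}
\end{enumerate}
\end{corollary}
\begin{proof}
In each case we verify~\eqref{eq:Delta} and exhibit vectors $Z$ for which $\Delta_Z$ equals or tends to $\Delta$. Theorem~\ref{th:exact}, with $n\to\infty$, then gives the result.

In (i) and (ii), inequality~\eqref{eq:Delta} follows from monotonicity and~\eqref{eq:sandwich}. For (i), let the $Z_j$ be the indicators of a partition into $K$ equally likely events. Their sum is one, and each has CVaR equal to $\min\{1,1/(K\alpha)\}$.

In (iii), the CVaR of an edge is at most $\Delta$ times its mean, and the CVaR of a path is at least its mean. Let the $Z_j$ be independent copies of $U$. The law of large numbers in $L^1$ gives $K^{-1}\CVaR[\sum_jZ_j]\to\Eb[U]$, so $\Delta_Z\to\Delta$ as $K\to\infty$. Taking $U$ Bernoulli with mean $\alpha$ also completes (ii).

In (iv), let $A$ and $S$ be the sums of $m_e$ and of $\kappa\sigma_e$ along a path. The left-hand side of~\eqref{eq:Delta} is $A+S$, and $F_p\ge A+S/\sqrt K$ by the Cauchy--Schwarz inequality. This gives both bounds, the second because $S\le rA$. Identically distributed $Z_j$ attain them, with $m=0$ and with $\kappa\sigma=rm$, respectively.
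\end{proof}

\begin{remark}\longthmtitle{Delays of arbitrary growth}
Suppose the delays are only continuous and nondecreasing. Repeating the proof of~\eqref{eq:smooth} with $\lambda=1$ and $s_e$ the indicator of $\ff_e\ge f_e$ gives $\hh^\top F(h)\le J(\hh)+\Delta J(h)$ for every nonnegative $\hh$. If $h$ is a CWE and $\hh$ routes $1+\Delta$ times the demands, the left-hand side is at least $(1+\Delta)J(h)$. Hence $J(h)\le J(\hh)$. For $\Delta=1$ this is the comparison with twice the traffic in~\cite{RT}. \oprocend
\end{remark}

\subsection{The worst case on a given network}

The bound $\Phi_d(1/\alpha)$ diverges as agents become more risk-averse. We next show that, with one OD pair and independent delays, the width caps the loss at every risk level.

\begin{theorem}\longthmtitle{Width determines the price of anarchy}\label{th:width}
Let $\GG$ have one OD pair and width $W$.
\begin{enumerate}
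\item[(i)] For every $\alpha$ and all independent nonnegative delays,
\begin{equation*}
\PoA\le18\,\Phi_d(W).
\end{equation*}
\item[(ii)] If $\GG$ has at least two paths, the supremum of $\PoA$ over $\alpha$ and over independent nonnegative delays is at least $\Phi_d(W)$. For $W\ge2$ this number is $W^d$.
\item[(iii)] For every $\alpha$ and all Gaussian delays,
\begin{equation*}
\PoA\le\tfrac73\,\Phi_d\big(\min\{W,\tfrac43\}\big).
\end{equation*}
In particular, $\PoA\le7/2$ when $d=1$.
\end{enumerate}
\end{theorem}

No additive edge weights approximate the CVaR of all independent sums within a factor that is uniform in $\alpha$. With one OD pair, however, all agents have the same equilibrium cost. It is then enough to have additive weights that detect whether a path lies above or below this one scale. For $\alpha\in(0,1)$, let $\theta:=\frac13\ln(1/\alpha)$ and define, for integrable $X\ge0$,
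\begin{equation}\label{eq:psi}
\psi(X):=\frac1\theta\ln\Eb\big[e^{\theta\min\{X,1\}}\big]+\frac1\alpha\Eb[X-1]^+.
\end{equation}
In the Gaussian model, for $X$ with mean $m\ge0$ and deviation $\sigma$, we use $\psi(X):=m+\kappa^2\sigma^2$ instead. In both cases $\psi\ge0$.

\begin{lemma}\longthmtitle{An additive test for the CVaR of a sum}\label{le:psi}
Let $X_1,\dots,X_k$ be independent with sum $S$. Put $(b,B):=(3,6)$ in the nonnegative model and $(b,B):=(\frac14,1)$ in the Gaussian model. Then:
\begin{enumerate}
\item[(a)] $\psi(tX)\ge t\psi(X)$ for all $t\ge1$;
\item[(b)] $\CVaR[S]\le b+\sum_j\psi(X_j)$;
\item[(c)] $\CVaR[S]\le1$ implies $\sum_j\psi(X_j)\le B$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the Gaussian model (a) is immediate. Parts (b) and (c) follow from $\sqrt v\le v+\frac14$ for $v\ge0$ and from $v\le\sqrt v$ for $v\in[0,1]$. We turn to the nonnegative model, where $e^{3\theta}=1/\alpha$.

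For (a), let $Y:=\min\{X,1\}$ and $Y':=\min\{X,1/t\}$. Since $e^\theta\le1/\alpha$, we have $e^{\theta Y}\le e^{\theta Y'}+\theta(Y-Y')/\alpha$. Using $\Eb[e^{\theta Y'}]\ge1$ and then Jensen's inequality,
\begin{align*}
\frac1\theta\ln\Eb[e^{\theta Y}]&\le\frac1\theta\ln\Eb[e^{\theta Y'}]+\frac1\alpha\Eb[Y-Y']\\
&\le\frac1{t\theta}\ln\Eb[e^{\theta tY'}]+\frac1\alpha\Eb[Y-Y'].
\end{align*}
Add $\alpha^{-1}\Eb[X-1]^+$ to both sides. The right-hand side becomes $\psi(tX)/t$, because $tY'=\min\{tX,1\}$ and $Y-Y'+[X-1]^+=[tX-1]^+/t$.

For the remaining parts, let $T:=\sum_j\min\{X_j,1\}$ and $Q:=\Eb[e^{\theta T}]<\infty$. By independence,
\begin{equation}\label{eq:sumpsi}
\sum_j\psi(X_j)=\frac1\theta\ln Q+\frac1\alpha\Eb[S-T].
\end{equation}
Jensen's inequality for the average of upper quantiles, followed by~\eqref{eq:sandwich}, gives
\begin{equation*}
e^{\theta\CVaR[T]}\le\CVaR[e^{\theta T}]\le Q/\alpha.
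\end{equation*}
Thus $\CVaR[T]\le3+\theta^{-1}\ln Q$. Also $\CVaR[S-T]\le\alpha^{-1}\Eb[S-T]$. Subadditivity proves (b).

For (c), let $\eta\ge0$ attain the infimum in~\eqref{eq:cvar} for $S$. Then $\eta\le1$ and $\Eb[S-\eta]^+\le\alpha(1-\eta)$. Since $S-T=\sum_j[X_j-1]^+\le[S-1]^+$, the last term in~\eqref{eq:sumpsi} is at most one. Markov's inequality gives
\begin{equation*}
q:=\Pb(T>2)\le\Pb(S>2)\le\frac{\alpha(1-\eta)}{2-\eta}\le\frac\alpha2.
\end{equation*}
We bound $Q$ by a first-passage argument in the manner of~\cite{HJ}. Split the event $T>2$ according to the first index at which a partial sum of $T$ exceeds two. That partial sum is at most three. For each fixed index, the sum $T'$ of the later terms is independent of the earlier ones and satisfies $\Eb[e^{\theta T'}]\le Q$. Therefore
\begin{equation*}
Q\le(1-q)e^{2\theta}+qe^{3\theta}Q.
\end{equation*}
The ratio $(1-q)/(1-q/\alpha)$ increases with $q$ on $[0,\alpha/2]$, so
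\begin{equation*}
Q\le e^{2\theta}\frac{1-q}{1-q/\alpha}\le e^{2\theta}(2-\alpha)\le\frac{e^{2\theta}}\alpha=e^{5\theta}.
\end{equation*}
Hence the right-hand side of~\eqref{eq:sumpsi} is at most six.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:width}]
We prove (i) and (iii) together. If $\alpha=1$, then $\Delta=1$ and Theorem~\ref{th:exact} applies, so let $\alpha<1$. Take $(b,B)$ from Lemma~\ref{le:psi}. Put $M:=3$ and $\overline W:=W$ in case (i), and $M:=\frac34$ and $\overline W:=\min\{W,\frac43\}$ in case (iii).

Let $D$ be the demand, $h$ a CWE, and $\hh$ an optimal flow. We may assume $J(h)>0$. Multiply all delays by a constant so that the paths used by $h$ cost $M+b$. Then $J(h)=(M+b)D$. We use the notation of Lemma~\ref{le:compare}.

The first step is to construct edge weights from cuts. Assign the distance $\psi(X_e)$ to edge $e$, and let $\delta(v)$ be the shortest distance from the origin to $v$. Every path costs at least $M+b$ under $h$, so the destination is at distance at least $M$ by Lemma~\ref{le:psi}(b). For $\tau\in[0,M)$, the edges $(v,v')$ with $\delta(v)\le\tau<\delta(v')$ therefore form a cut. Choose a minimal cut $\Gamma_\tau$ inside it, piecewise constant in $\tau$. Let $\omega_e$ be the fraction of $\tau\in[0,M)$ for which $e\in\Gamma_\tau$, and let $\omega(p):=\sum_{e\in p}\omega_e$. The triangle inequality and the definition of $W$ give
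\begin{equation}\label{eq:omega}
M\omega_e\le\psi(X_e),\qquad1\le\omega(p)\le W
\end{equation}
for all $e$ and $p$. In case (iii), a path used by $h$ costs $M+b=1$, so it also satisfies $\omega(p)\le B/M=\frac43$ by Lemma~\ref{le:psi}(c). In both cases,
\begin{equation}\label{eq:load}
\sum_e\omega_ef_e=\sum_ph_p\,\omega(p)\le\overline WD.
\end{equation}

The second step relates these weights to the costs under $\hh$. Fix a path $p$ and a number $y>F_p(\hh)$. By~\eqref{eq:compare}, the independent variables $s_eX_e/y$, $e\in p$, have a sum whose CVaR is at most one. Parts (a) and (c) of Lemma~\ref{le:psi}, with~\eqref{eq:omega}, yield
\begin{equation*}
\sum_{e\in p:\,s_e\ge y}\frac{s_e}{y}M\omega_e\le\sum_{e\in p}\psi\Big(\frac{s_eX_e}y\Big)\le B.
\end{equation*}
The numbers $\omega_e/\omega(p)$, $e\in p$, sum to one and are at most $\omega_e$. Treating the edges with $s_e<y$ and $s_e\ge y$ separately, we get
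\begin{equation*}
\sum_{e\in p}\frac{\omega_e}{\omega(p)}s_e\le\Big(1+\frac BM\Big)y.
\end{equation*}
For $\lambda\ge1$, average the inequality $1\le\lambda s_e+[1-\lambda s_e]^+$ with the same weights and let $y\downarrow F_p(\hh)$. This gives
\begin{equation*}
1\le\lambda\Big(1+\frac BM\Big)F_p(\hh)+\sum_{e\in p}\omega_e[1-\lambda s_e]^+.
\end{equation*}
Multiply by $\hh_p$ and sum over $p$. By~\eqref{eq:compare} and~\eqref{eq:load},
\begin{equation*}
D\le\lambda\Big(1+\frac BM\Big)J^*+\overline W\mu(\lambda)D.
\end{equation*}
Using~\eqref{eq:lambda} with $\overline W$ in place of $\Delta$, we conclude that
\begin{equation*}
J(h)\le(M+b)\Big(1+\frac BM\Big)\Phi_d(\overline W)J^*.
\end{equation*}
The constant is $18$ in case (i) and $\frac73$ in case (iii).

We now prove (ii). Rescaling loads, we take $D=1$. Suppose first that $W\ge2$, and choose a path $p$ and a minimal cut $\Gamma$ with $p\cap\Gamma=\{e_1,\dots,e_W\}$. Give $e_j$ the delay $\xi_jx^d$, where the $\xi_j$ are independent Bernoulli variables with mean $\alpha$. Each has CVaR one. Their sum $S$ satisfies $[S-1]^+\le\binom S2$, so taking $\eta=1$ in~\eqref{eq:cvar} gives
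\begin{equation*}
1\le\CVaR[S]\le1+\zeta,\qquad\zeta:=W^2\alpha.
\end{equation*}
Give the other edges of $p$ zero delay, the edges of $\Gamma\setminus p$ the constant delay $1+\zeta$, and all remaining edges the constant delay $\zeta$.

Send all flow along $p$. Every other path meets $\Gamma$ and contains an edge outside $p$, so it costs at least $1+\zeta$. This flow is thus a CWE, with social cost at least one. Since $\Gamma$ is minimal, for each $j$ some path meets $\Gamma$ only in $e_j$. Sending $1/W$ along each of these paths costs at most $W^{-d}+|\EE|\zeta$. Letting $\alpha\to0$ gives the lower bound $W^d$. It equals $\Phi_d(W)$ because $2^d\ge d+1$.

If $W=1$, we embed Pigou's example. Take two distinct paths and give all edges outside their union the constant delay two. Give the two edges at which they first diverge the delays $x^d$ and $1$, and all other edges zero delay. Sending everything along the first path is a CWE of cost one. Sending only $u=(d+1)^{-1/d}$ along it, and the rest along the second, costs $u^{d+1}+1-u=1/\Phi_d(1)$.
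\end{proof}

The restriction to one OD pair cannot be dropped. In the games of Theorem~\ref{th:exact}(ii), the routes of each pair are parallel, so each pair sees width one. Yet the price of anarchy approaches $\Phi_d(1/\alpha)$ with independent delays. Independence cannot be dropped either.

\begin{proposition}\longthmtitle{Dependent delays on series-parallel networks}
For every integer $k\ge2$ there are a series-parallel network with one OD pair, nonnegative affine delays, and a level $\alpha$ for which $\PoA\ge k$.
\end{proposition}
\begin{proof}
Take unit demand and the set of colors $[k^2]$. Connect in series one stage for each $k$-element set $I$ of colors. Stage $I$ consists of parallel edges: one \emph{variable} edge with nominal delay $x$ and, for each color outside $I$, one edge of that color with nominal delay $1/k$.

A scenario is either a single variable edge or a set of colored edges with distinct colors. The edges in the scenario have their nominal delays, and all others have zero delay. Let the scenarios be equally likely, and let $\alpha$ be the probability of one of them. CVaR is then the maximum over scenarios. A path therefore costs the larger of two numbers: the greatest load on its variable edges, and $1/k$ times the number of its colors.

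Sending all flow through the variable edges costs one. Under this flow, any path with a variable edge costs at least one. A path without one has more than $k$ colors, since otherwise its colors lie in some $I$ and it cannot pass stage $I$. Hence the flow is a CWE.

For comparison, send $1/k^2$ units for each color along the edges of that color, using the variable edge wherever the color is missing. Every variable edge then carries $1/k$, and every used path costs $1/k$.
\end{proof}

\subsection{Projected algorithm without monotonicity}

Let $\widehat F^N(h)$ be the vector obtained from $F(h)$ by replacing the law of $\xi$ with the empirical law of $N$ independent samples. The projected algorithm of~\cite{VC} is
\begin{equation}\label{eq:alg}
h^{k+1}=\Pi_\HH\big(h^k-\gamma^k\widehat F^N(h^k)\big),\qquad h^0\in\HH,
\end{equation}
with fresh samples in each iteration. The step-sizes are deterministic and positive, and satisfy
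\begin{equation}\label{eq:steps}
\textstyle\sum_k\gamma^k=\infty,\qquad\sum_k(\gamma^k)^2<\infty.
\end{equation}
Inequality~\eqref{eq:smooth} holds at every feasible flow. We can therefore bound the cost along~\eqref{eq:alg} whether or not the iterates converge.

\begin{proposition}\longthmtitle{Efficiency of the projected algorithm~\eqref{eq:alg}}\label{pr:sa}
Consider a game with nonnegative delays and diversification ratio $\Delta$. Assume that $C_e(x,\xi)$ is square-integrable for all $e$ and $x$, that~\eqref{eq:steps} holds, and that
\begin{equation*}
\epsilon:=\frac12\sqrt{\frac{1-\alpha}{\alpha N}}<1.
\end{equation*}
Then, with probability one,
\begin{equation*}
\limsup_{n\to\infty}\frac{\sum_{k<n}\gamma^kJ(h^k)}{\sum_{k<n}\gamma^k}\le\frac1{1-\epsilon}\,\Phi_d\Big(\frac\Delta{1-\epsilon}\Big)J^*.
\end{equation*}
\end{proposition}
\begin{proof}
We first bound the bias of the estimator. Let $\overline F(h):=\Eb[\widehat F^N(h)]$. For a binomial variable $Y_u$ with parameters $N$ and $u$, define
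\begin{equation*}
g(u):=\Eb\big[\min\{1,Y_u/(\alpha N)\}\big].
\end{equation*}
This is the Bernstein polynomial of $\min\{1,u/\alpha\}$. It is therefore concave and nondecreasing, vanishes at zero, and is at most $\min\{1,u/\alpha\}$. Moreover,
\begin{equation*}
1-g(\alpha)=\tfrac12\Eb\big|Y_\alpha/(\alpha N)-1\big|\le\epsilon.
\end{equation*}
Concavity and monotonicity now give $g(u)\ge(1-\epsilon)\min\{1,u/\alpha\}$. If $S$ is the delay of path $p$ under $h$, then~\eqref{eq:tail} applied to the empirical law yields $\overline F_p(h)=\int_0^\infty g(\Pb(S>t))\,dt$. Thus
\begin{equation}\label{eq:bias}
(1-\epsilon)F_p(h)\le\overline F_p(h)\le F_p(h).
\end{equation}

Let $\hh$ be optimal. Since projections are nonexpansive,
\begin{multline*}
2\sum_{k<n}\gamma^k(h^k-\hh)^\top\widehat F^N(h^k)\\
\le\norm{h^0-\hh}^2+\sum_{k<n}(\gamma^k)^2\norm{\widehat F^N(h^k)}^2.
\end{multline*}
No load exceeds the total demand, so $\Eb\norm{\widehat F^N(h)}^2$ is bounded on $\HH$ by~\eqref{eq:sandwich}. By~\eqref{eq:steps}, the right-hand side is almost surely bounded in $n$. Replacing $\widehat F^N$ with $\overline F$ changes the left-hand side by a martingale that is bounded in $L^2$ and hence converges almost surely. With probability one, then,
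\begin{equation}\label{eq:regret}
\sup_n\sum_{k<n}\gamma^k(h^k-\hh)^\top\overline F(h^k)<\infty.
\end{equation}
Put $\Delta':=\Delta/(1-\epsilon)$ and choose $\lambda$ as in~\eqref{eq:lambda} for $\Delta'$. From~\eqref{eq:bias} and~\eqref{eq:smooth}, every $h\in\HH$ satisfies
\begin{equation*}
(h-\hh)^\top\overline F(h)\ge(1-\epsilon)\big(1-\Delta'\mu(\lambda)\big)J(h)-\lambda J^*.
\end{equation*}
Insert this in~\eqref{eq:regret}, divide by $\sum_{k<n}\gamma^k$, and let $n\to\infty$.
\end{proof}

As $N\to\infty$, the factor in this result tends to $\Phi_d(\Delta)$. On the classes of Corollary~\ref{co:values}, no method that always converges to a CWE has a better worst-case limit, because the games in Theorem~\ref{th:exact}(ii) have only one CWE.

\section{Examples}

\subsubsection{Affine delays with uniform noise}
The Sioux Falls example of~\cite{VC} specifies edge delays of the form $t_e+a_eU_ex$, with $U_e$ uniform on $[0,\frac12]$ and $\alpha=0.05$. Here $\CVaR[U_e]/\Eb[U_e]=2-\alpha$. By Corollary~\ref{co:values}(iii), the worst-case price of anarchy for delays of this form is exactly
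\begin{equation*}
\frac4{2+\alpha}\approx1.95.
\end{equation*}
The proofs of the upper bound and of Proposition~\ref{pr:sa} use neither independence across edges nor the availability of all paths. They therefore also cover the restricted path sets of~\cite{VC}, with $J^*$ taken over those paths. With $N=100$, the limiting average cost of~\eqref{eq:alg} is at most $3.19J^*$.

\subsubsection{Quartic delays}
Let $d=4$ and $\alpha=0.05$. The risk-neutral price of anarchy is $\Phi_4(1)\approx2.15$. With independent nonnegative delays, the worst case for a CWE is $\alpha^{-4}=160{,}000$. On series-parallel networks with one OD pair it is below $39$.

For $N=1$, the estimator in~\eqref{eq:alg} is the sampled delay itself, so the algorithm is the one for $\alpha=1$. Applying Proposition~\ref{pr:sa} at that level and then~\eqref{eq:sandwich} bounds its limiting average cost, measured at level $0.05$, by $20\,\Phi_4(1)J^*<44J^*$. In the worst case, removing the bias of the estimator can thus leave the agents far worse off by their own measure of risk.

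\subsubsection{Two stages in series}
The factor $\frac73$ in Theorem~\ref{th:width}(iii) cannot be replaced by one. Take unit demand and two stages of two parallel Gaussian edges. The pairs $(m,\kappa\sigma)$ are $(0,\frac x2)$ and $(0,\frac12)$ in the first stage, and $(0,\frac{\sqrt3}2x)$ and $(\frac12,0)$ in the second. If all flow uses the two flow-dependent edges, every path costs one, so this is a CWE. Splitting the flow equally between the two paths with exactly one flow-dependent edge costs $(3+\sqrt7)/8$. Hence $\PoA>1.41>\frac43=\Phi_1(1)$.

\section{Conclusions}
For delays of bounded degree, we have determined the worst-case price of anarchy of CVaR-based routing in terms of the diversification ratio. For one OD pair and independent nonnegative delays, we have shown that the width of a network determines its worst case over all risk levels within a factor of $18$. We have also bounded the average cost of projected SA without assuming monotonicity. The constants $18$ and $\frac73$ are not claimed to be optimal, and our lower bound for a given network lets $\alpha$ tend to zero. The exact value for one OD pair, independent delays and a fixed risk level remains open.

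\end{document}
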